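# Shortening Fieller's Interval with Directional Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fieller's interval for a ratio of normal means, known in econometrics as the Anderson–Rubin interval, is the standard exact method when the denominator may be small. Other intervals are known to be shorter on many samples, but none has been proved shorter on all of them. We show that Fieller's interval is inadmissible. Each candidate ratio is tested with an asymmetric Z-test, whose direction is predicted from the part of the data that the test statistic does not use. The resulting set has exact coverage, and it is a strictly shorter interval on every sample where Fieller's set is bounded. If $F$ is the squared Z-score of the denominator, the relative saving is $4/F+O(F^{-3/2})$, and no valid procedure achieves a uniform constant larger than 4. Inadmissibility persists if the unbounded sets must be left unchanged. It also holds for the Student version of the interval, and for the conditional likelihood ratio interval with any number of instruments.

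## 1 Introduction

Many experiments are run to estimate a ratio. Examples are the relative lift in an A/B test, the relative potency of a drug, and a causal effect identified by an instrument. When the denominator is noisy, the delta method can undercover badly. Every valid confidence set must then be unbounded with positive probability (Gleser and Hwang, 1987; Dufour, 1997).

The classical solution tests each candidate ratio with a symmetric Z-test and reports the values that are not rejected (Anderson and Rubin, 1949; Fieller, 1954). Its coverage is exact, and it is the recommended method with a single instrument (Andrews, Stock and Sun, 2019). However, the intervals can be very long, and their expected length is infinite even conditionally on being bounded. This raises a basic question: *is there a valid confidence set that is never longer than Fieller's, and sometimes shorter?*

**Optimality of Fieller's set.** Several results suggest a negative answer. The usual interval for one normal mean is admissible (Joshi, 1969). Fieller's set inverts uniformly most powerful unbiased tests (Moreira, 2009), and Koschat (1987) characterized it as the only exact procedure in a natural class. With several instruments, it generalizes to the conditional likelihood ratio (CLR) set of Moreira (2003). The CLR test is numerically close to a two-sided power envelope (Andrews, Moreira and Stock, 2006). Mikusheva (2010) described its confidence sets and studied their optimality for angular length. These results do not address ordinary length on the scale of the ratio.

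**Shorter intervals under weak identification.** The closest work is by Lee, McCrary, Moreira and Porter (2022), whose $tF$ interval has finite expected length when it is bounded. Lee et al. (2023) refined it to the $VtF$ interval. Their numerical comparisons favor $VtF$, which was shorter than the Anderson–Rubin interval in all the empirical specifications they examined. To our knowledge, no valid procedure has been proved to be at least as short on every sample.

**Asymmetric tests.** Benomar, Al Marjani, Missault and Mansour (2026) use a one-bit prediction of the sign of an effect to split the level of a Z-test into tails of sizes $(1\pm\lambda)\alpha/2$. The test is valid whatever the prediction, and a wrong prediction leaves at least a fraction $1-\lambda$ of the symmetric test's power. This is the idea used here, with the prediction computed from the sample itself. Unequal tails that depend on the tested value go back to Pratt (1961, 1963), and were developed by Benjamini, Hochberg and Stark (1998) and Yu and Hoff (2018). Those intervals gain on some samples and lose on others. Conditioning on a statistic that is sufficient under the null follows Moreira (2003).

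### 1.1 Contributions and Organization

**Theoretical contributions.**

*(1) Uniform improvement.* Section 2 gives an explicit exact interval that is strictly shorter than Fieller's whenever the latter is bounded.

*(2) Optimality.* Section 3.1 shows that it attains the best uniform saving when the denominator is strong. Its endpoints also have the best possible moment exponent.

*(3) Scope.* Section 3.2 proves inadmissibility with all unbounded sets held fixed. Section 3.3 treats an estimated scale and several instruments.

**Illustration and proofs.** Section 4 evaluates the saving at a few sample points. All proofs are in the appendices.

## 2 Ratio inference with directional predictions

**Problem setup.** We observe independent variables
$$X\sim\mathcal N(\pi,1),\qquad Y\sim\mathcal N(\beta\pi,1),$$
and want a confidence set for $\beta$. Any known nonsingular covariance matrix reduces to this case: subtract from the numerator its regression on the denominator, then rescale. This changes $\beta$ by a fixed affine map and preserves ratios of lengths.

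A procedure $C$ is a jointly measurable family of sets $C(X,Y)\subseteq\mathbb R$. It is *valid* if $\mathbb P_{\beta,\pi}(\beta\in C)\ge1-\alpha$ for all $(\beta,\pi)$, and *exact* if equality always holds. We write $|C|$ for Lebesgue measure, $\phi$ for the standard normal density, and $\bar\Phi=1-\Phi$. Throughout, $0<\alpha\le0.15$ and $z=\Phi^{-1}(1-\alpha/2)$, so that $z^2>2$.

For a candidate value $\beta$, define
$$\sigma_\beta=\sqrt{1+\beta^2},\qquad \rho=\frac{\beta}{\sigma_\beta},\qquad S=\frac{Y-\beta X}{\sigma_\beta},\qquad \xi=\frac{X+\beta Y}{1+\beta^2}=X+\rho S .$$
The variables $S$ and $\xi$ are independent. If $\beta$ is the true ratio, then $S\sim\mathcal N(0,1)$ and $\xi$ is the maximum likelihood estimate of $\pi$.

Fieller's set is $C^0=\{\beta:|S|\le z\}$. Put $F=X^2$ and $r^2=X^2+Y^2$. If $|X|\le z$, then $C^0$ has infinite length. Otherwise it is an interval of length
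$$|C^0|=\frac{2z\sqrt{r^2-z^2}}{F-z^2}.\tag{1}$$

**Asymmetric tests with predictions.** When testing $\beta$, we predict that the true ratio lies in the direction of $0$. Let $\hat s=\operatorname{sign}(\beta\xi)$, with $\operatorname{sign}(0)=1$. Since $\xi$ estimates $\pi$, the prediction is that $\hat sS$ has a negative mean. We therefore move rejection probability from the upper tail to the lower tail.

If the upper critical value moves outward by $v\ge0$, the lower one can move inward by the amount $u(v)$ defined by
$$\bar\Phi(z-u(v))+\bar\Phi(z+v)=\alpha .\tag{2}$$
Fix a maximal asymmetry $\lambda\in(0,1)$, and define $v_\lambda$ by $\bar\Phi(z+v_\lambda)=(1-\lambda)\alpha/2$. Set
$$G(t)=\min\{t,\;4/t,\;v_\lambda\},\qquad v=|\rho|\,G(|\xi|),$$
with $G(0)=0$. The proposed confidence set is
$$C^\lambda=\{\beta:\;-z+u(v)\le\hat sS\le z+v\}.\tag{3}$$

Each term of $G$ has a role. The first keeps the set bounded whenever Fieller's is. The second limits the loss from unequal tails when the denominator is strong. The third limits the loss of power when the prediction is wrong.

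**Performance guarantees.** The main result compares the two sets sample by sample.

**Theorem 2.1 (Uniform improvement).** *For every $\lambda\in(0,1)$:*

*(i)* **Coverage.** *The procedure $C^\lambda$ is exact.*

*(ii)* **Shape.** *If $|X|>z$, then $C^\lambda$ is a compact interval containing $Y/X$. If $|X|<z$, it is unbounded.*

*(iii)* **Length.** *For every $(X,Y)$ with $|X|>z$, we have $|C^\lambda|<|C^0|$.*

*(iv)* **Robustness.** *For every tested value and every true parameter, the test (3) has at least $1-\lambda$ times the power of Fieller's test.*

The new interval is pulled toward $0$. The gain comes from the outer endpoint, which is more sensitive to its critical value than the inner one. When $|X|<z$, both sets have infinite length, and $C^\lambda$ may exclude fewer values than $C^0$. It is always contained in Fieller's set of confidence level $1-(1-\lambda)\alpha$.

## 3 Size and scope of the improvement

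### 3.1 Optimal savings

We first consider a strong denominator.

**Theorem 3.1 (Sharp constant).**

*(i)* **Saving.** *For fixed $\alpha$ and $\lambda$, as $F\to\infty$ and uniformly in $Y$,*
$$\frac{|C^\lambda|}{|C^0|}=1-\frac4F+O(F^{-3/2}).$$

*(ii)* **Optimality.** *If a valid procedure satisfies $|C|\le(1-K/F)\,|C^0|$ whenever $F$ exceeds some constant, then $K\le4$.*

The delta-method interval has length $2zr/F$, and by (1) Fieller's is longer by a factor of at most $(1-z^2/F)^{-1}$. At the 95% level, $z^2<4$. The exact interval $C^\lambda$ is therefore also shorter than the delta-method interval on all samples with $F$ large enough.

We next consider samples near the threshold $|X|=z$. For $Y\ne0$, the length (1) grows there like $(|X|-z)^{-1}$. Write $\|C\|=\sup_{\beta\in C}|\beta|$.

**Theorem 3.2 (Weak denominators).**

*(i)* **Saving.** *Let $\xi_0=\min\{2,v_\lambda,z/2\}$. If $|X|>z$, then*
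$$\|C^\lambda\|\le r\max\Big\{\frac1{\xi_0},\sqrt{\frac{z}{|X|-z}}\Big\}.$$
*In particular, $\mathbb E[\|C^\lambda\|^p\,\mathbf 1\{|X|>z\}]<\infty$ for $0<p<2$.*

*(ii)* **Optimality.** *For every valid $C$, every parameter and every $p>2$, we have $\mathbb E[\|C\|^p\,\mathbf 1\{|X|>z\}]=\infty$.*

Thus $|C^\lambda|/|C^0|\to0$ as $|X|\downarrow z$ for each $Y\neq0$. Like the $tF$ interval, $C^\lambda$ has finite conditional expected length.

### 3.2 Keeping the unbounded sets

Theorem 2.1 changes the reported set on samples where its length is infinite. One might suspect that all improvements depend on this freedom. They do not.

**Theorem 3.3 (Unbounded sets held fixed).**

*(i)* **Ordinary length.** *There is a valid procedure that equals $C^0$ outside a nonempty open set $\Lambda\subset\{|X|>z\}$, and is a strictly shorter interval on $\Lambda$.*

*(ii)* **Discounted length.** *Let $w>0$ satisfy $\int w(\beta)(1+|\beta|)^{-1}d\beta<\infty$. Suppose that a valid $C$ equals $C^0$ when $|X|\le z$, and that $\int_Cw\le\int_{C^0}w$ when $|X|>z$. Then $C=C^0$ up to a null set of triples $(\beta,X,Y)$.*

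Part (ii) applies to $w=(1+\beta^2)^{-\varepsilon}$ for every $\varepsilon>0$, including angular length. Ordinary length is the borderline case $\varepsilon=0$, where the usual Bayes argument for admissibility breaks down.

### 3.3 Estimated scale and several instruments

Consider two extensions of the model.

- **Student model.** The variables $X,Y$ have a common unknown variance $\tau^2$. We also observe an independent $s^2\sim\tau^2\chi^2_\nu/\nu$. Fieller's set accepts $\beta$ when $|S|/s$ is at most the $1-\alpha/2$ quantile of $t_\nu$.
- **Model with $k\ge2$ instruments.** The vectors $X\sim\mathcal N(\pi,I_k)$ and $Y\sim\mathcal N(\beta\pi,I_k)$ are independent. This is the canonical homoskedastic model with known reduced-form covariance. The standard procedure is the CLR set, recalled in Appendix D.

**Theorem 3.4 (Student and CLR intervals).** *In each model there is an exact procedure that is bounded on the same samples as the standard one. On these samples it is an interval that is never longer, and it is strictly shorter with positive probability.*

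Theorems 3.3(i) and 3.4 are proved by small perturbations. They establish inadmissibility, but do not give savings of the size in Theorem 3.1.

## 4 Numerical illustration

The table gives $|C^\lambda|/|C^0|$ for $\alpha=0.05$ and $\lambda=1/2$. The rounded values come from (2), (3) and normal tables, and are not used in the proofs.

| | $F=5$ | $F=10$ | $F=20$ | $F=50$ |
|---|---|---|---|---|
| $Y=0$ | 0.75 | 0.90 | 0.94 | 0.96 |
| $Y\to\pm\infty$ | 0.58 | 0.85 | 0.92 | 0.96 |

At the conventional weak-instrument threshold $F=10$, the saving at these points is 10% to 15%. In general, each endpoint of $C^\lambda$ is the root of a monotone function (Lemma A.2) and can be found by bisection.

## 5 Conclusion

A directional prediction computed from the null-sufficient statistic shortens Fieller's interval on every sample where it is bounded, with no change in coverage. The uniform saving $4/F$ is asymptotically the largest possible. The Student and CLR intervals are inadmissible as well. We do not claim that $C^\lambda$ is itself admissible, and we have not treated finite samples with a completely unknown covariance matrix.

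## A Uniform improvement

Three lemmas precede the proof of Theorem 2.1. Both $C^0$ and $C^\lambda$ have the symmetries
$$C(-X,-Y)=C(X,Y),\qquad C(X,-Y)=-C(X,Y).\tag{4}$$

### A.1 Preliminary lemmas

**Lemma A.1 (Exchange between the tails).** *The function $u$ is smooth and concave, with $u(0)=0$, $0<u'\le1$ and $u<z$. As $v\to0$, $u(v)=v-zv^2+O(v^3)$. Moreover,*
$$u(v)\ge\max\Big\{ve^{-zv},\frac{v}{1+2zv}\Big\}\qquad(0\le v\le z),\tag{5}$$
$$2\Big(1-\frac{u(v)}v\Big)\le\frac1{u'(v)}-1\qquad(v>0).\tag{6}$$

*Proof.* Put $a=z-u$ and $b=z+v$. By (2), $\alpha/2\le\bar\Phi(a)<\alpha<1/2$, so $0<a\le z$. Differentiating (2) gives $u'=e^{-J}$, where $J=(b^2-a^2)/2\ge0$. Since $J'=b+au'>0$, the function $u$ is concave. Also $u'(0)=1$ and $u''(0)=-2z$, which gives the expansion.

If $v\le z$, then $a\ge z-v\ge0$, so $J\le2zv$. Hence $u(v)\ge(1-e^{-2zv})/(2z)$. Now (5) follows from $(1-e^{-y})/y\ge\max\{e^{-y/2},(1+y)^{-1}\}$.

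Finally, $J''=1-u'^2-au'J'$, so $(e^J)''=e^J(1-u'^2+bJ')>0$. Thus $1/u'-1$ is convex and vanishes at $0$. Consequently,
$$v-u(v)=\int_0^v(1-u')\le\int_0^v\Big(\frac1{u'}-1\Big)\le\frac v2\Big(\frac1{u'(v)}-1\Big).\qquad\square$$

**Lemma A.2 (Monotone boundaries).** *Fix $X>z$. For $\beta\ge0$, the equations*
$$S_+=z+\rho G(X+\rho S_+),\qquad S_-=-z+u\big(\rho G(X+\rho S_-)\big)\tag{7}$$
*have unique solutions in $[-z,\infty)$, and $S_-<0<S_+$. Put $Y_\pm(\beta)=\beta X+\sigma_\beta S_\pm$, and extend these functions by $Y_\pm(-\beta)=-Y_\mp(\beta)$. Then $Y_+$ and $Y_-$ are increasing homeomorphisms of $\mathbb R$, and*
$$C^\lambda=[\,Y_+^{-1}(Y),\;Y_-^{-1}(Y)\,].$$

*Proof.* **Acceptance region.** Let $\beta\ge0$. If $S\ge-z$, then $\xi\ge X-z>0$. On this range, the functions
$$S\mapsto S-\rho G(X+\rho S),\qquad S\mapsto S-u(\rho G(X+\rho S))$$
have slope at least $1-\rho^2>0$, because $G'\le1$ and $0<u'\le1$. Both are at most $-z$ at $S=-z$. So (7) has unique solutions, and $S_-<0$ because $u<z$. Within this range, the test accepts exactly when $S_-\le S\le S_+$.

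Every $S<-z$ is rejected. This is immediate if $\xi>0$. If $\xi\le0$, then $\rho>0$ and $|S|=(X+|\xi|)/\rho>z+|\xi|\ge z+v$. Together with (4), this shows for every real $\beta$ that $\beta\in C^\lambda$ exactly when $Y_-(\beta)\le Y\le Y_+(\beta)$.

**Monotonicity.** Each solution of (7) is the minimum of the three solutions obtained by replacing $G$ with $t$, $4/t$ or $v_\lambda$. It therefore suffices to treat these three smooth profiles separately.

Let $h$ be the identity for $S_+$, and let $h=u$ for $S_-$. For $\beta>0$, implicit differentiation gives
$$Y_\pm'(\beta)=\xi+(1-\rho^2)\,\frac{h'\,(G+\rho S_\pm G')}{1-\rho^2h'G'},\tag{8}$$
where $G,G'$ are evaluated at $\xi=X+\rho S_\pm$ and $h'$ at $\rho G(\xi)$. The factor $G+\rho S_\pm G'$ is positive for the constant profile. It equals $4X/\xi^2$ for the profile $4/t$. It is also positive for the profile $t$ at $S_+$.

The remaining case is the profile $t$ at $S_-=-a$. Here $a=z-u(\rho\xi)$, and (8) is positive if and only if
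$$\frac1{u'}+1-2\rho^2>\rho(1-\rho^2)\frac a\xi .$$
Put $\bar u=u(\rho\xi)/(\rho\xi)\le1$. The inequality $\xi+\rho a=X>z$ gives $(1-\rho)a<\xi(1-\rho\bar u)$. Therefore
$$\rho(1-\rho^2)\frac a\xi<\rho(1-\rho^2)+\rho^2(1+\rho)(1-\bar u)\le2(1-\rho^2)+2(1-\bar u).$$
By (6), the last expression is at most $1/u'+1-2\rho^2$, as required.

Finally, $Y_\pm(0)=\pm z$, so the extensions are continuous. They are onto because $Y_\pm(\beta)\ge\beta X-z\sigma_\beta\to\infty$ as $\beta\to\infty$. $\square$

**Lemma A.3 (Sensitivity of Fieller's endpoints).** *Fix $Y>z$. For $t>z$, write $C^0(t,Y)=[L(t),U(t)]$. Then*
$$-U'(t)\ge\frac Y{(t-z)^2},\qquad0<-L'(t)\le\frac Y{(t+z)^2}.$$

*Proof.* The endpoints are the positive solutions of $\beta t\mp z\sigma_\beta=Y$, with the upper sign for $U$. At each of them, $\beta=Y/(t\mp z/\rho)$. Hence
$$-\frac{d\beta}{dt}=\frac\beta{t\mp z\rho}=\frac Y{t^2\mp tz(\rho+1/\rho)+z^2}>0.$$
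Now use $\rho+1/\rho\ge2$. $\square$

### A.2 Proof of Theorem 2.1

**(i) Coverage.** At the true $\beta$, condition on $\xi$. Then $v$ and $\hat s$ are fixed and $\hat sS\sim\mathcal N(0,1)$. By (2), the conditional coverage is $1-\alpha$.

**(ii) Shape.** For $|X|>z$, apply Lemma A.2 and (4). The value $Y/X$ is accepted because it gives $S=0$. For $|X|<z$, let $\beta\to\infty$. Then $S\to-X$ and $v\to0$, so all large $\beta$ are accepted.

**(iii) Length.** By (4), assume $X>z$ and $Y\ge0$. For $\beta>0$, we have $Y_-(\beta)>\beta X-z\sigma_\beta$. So the upper endpoint of $C^\lambda$ is strictly below that of $C^0$. If $Y\le z$, the same inequality and symmetry show that the lower endpoint does not decrease. This settles the case $Y\le z$.

Now let $Y>z$, and put
$$x=X-z,\qquad\gamma=\min\{4/X,v_\lambda\},\qquad g=u(\min\{x,\gamma\}).$$
Both endpoints of $C^\lambda$ are positive. By (7), the upper one is $U(X+u(\rho G(\xi))/\rho)$, where $\rho$ and $\xi$ are evaluated at that endpoint. There $\xi\in[x,X]$, so concavity gives
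$$u(\rho G(\xi))/\rho\ge u(G(\xi))\ge g.$$
Similarly, the lower endpoint is $L(X+G(\xi))$ for some $\xi\ge X$, and then $G(\xi)\le\gamma$. Integrating the bounds of Lemma A.3 yields
$$|C^0|-|C^\lambda|\ge Y\left[\frac1{x^2/g+x}-\frac1{(x+2z)^2/\gamma+x+2z}\right].$$
The bracket is strictly positive provided that
$$g\ge\gamma\,\frac{x^2}{(x+2z)^2}.\tag{9}$$

To prove (9), note first that $\min\{x,\gamma\}\le z$. Indeed, $x>z$ implies $\gamma\le4/X<2/z<z$. So (5) applies.

If $\gamma\le x$, then
$$g\ge\gamma e^{-4z/X}\ge\gamma\Big(\frac{X-z}{X+z}\Big)^2,$$
because $\log\frac{1+y}{1-y}\ge2y$ on $[0,1)$. This is (9).

If $x<\gamma$, then $x\le z$ and $g\ge x/(1+2zx)$. Since $\gamma\le4/(x+z)$, inequality (9) follows from
$$(x+z)(x+2z)^2\ge5zx^2+8z^2x\ge8zx^2+5z^2x\ge4x(1+2zx).$$

**(iv) Robustness.** This is the guarantee of Benomar et al. (2026), applied conditionally. We include a proof. Given $\xi$, we have $\hat sS\sim\mathcal N(\mu,1)$ for some $\mu$. The new test stops rejecting on $(z,z+v)$ and starts rejecting on $(-z,-z+u(v))$. These intervals have equal null probability.

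If $\mu\le0$, the likelihood ratio is nonincreasing, so the power does not fall. If $\mu>0$, log-concavity of $\bar\Phi$ gives
$$\frac{\bar\Phi(z+v-\mu)}{\bar\Phi(z-\mu)}\ge\frac{\bar\Phi(z+v)}{\bar\Phi(z)}\ge1-\lambda,$$
while the other rejection tail only grows. Averaging over $\xi$ completes the proof. $\square$

## B Optimal savings

### B.1 Proof of Theorem 3.1(i)

By (4), let $X\to+\infty$. All remainders below are uniform in $\beta$ and $Y$. For large $X$, the active profile in (7) is $4/t$. Lemma A.1 then gives, for $\beta\ge0$,
$$S_+=z+\frac{4\rho}X-\frac{4z\rho^2}{X^2}+O(X^{-3}),\qquad S_-=-z+\frac{4\rho}X-\frac{12z\rho^2}{X^2}+O(X^{-3}).$$
Hence, for all real $\beta$,
$$Y_\pm(\beta)=\Big(X+\frac4X\Big)\beta-\frac{8z\beta|\rho|}{X^2}\pm z\sigma_\beta\Big(1+\frac{4\rho^2}{X^2}\Big)+O(\sigma_\beta X^{-3}).\tag{10}$$

Let $\beta$ be an endpoint of $C^\lambda$, and let $\beta^0$ be the corresponding endpoint of $C^0$. Fieller's boundary functions $\beta X\pm z\sigma_\beta$ have slope $X+O(1)$. Comparing them with (10) gives $\beta^0-\beta=4\beta/X^2+O(\sigma_\beta X^{-3})$. Since $d\sigma_\beta/d\beta=\rho$ and $d\rho/d\beta=\sigma_\beta^{-3}$, it follows that
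$$\sigma_{\beta^0}=\sigma_\beta\big(1+4\rho^2/X^2+O(X^{-3})\big).\tag{11}$$

Write $C^0=[L,U]$, so that $X|C^0|=z(\sigma_L+\sigma_U)$. Subtract the two endpoint equations of $C^\lambda$, using (10), (11) and the fact that $\beta\mapsto\beta|\rho|$ is Lipschitz. This gives
$$|C^\lambda|\Big(X+\frac4X+O(X^{-2})\Big)=z(\sigma_L+\sigma_U)\big(1+O(X^{-3})\big),$$
which proves the claim. $\square$

### B.2 Proof of Theorem 3.1(ii)

We express average length through acceptance probabilities, as in Pratt (1961). A slowly varying weight then produces a Rayleigh quotient, as in second-order minimax estimation (Levit, 1980; Bickel, 1981).

In this proof $\pi$ denotes the circle constant. Write $\beta=\tan\theta$, $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. The sample point is $P=Te+Se^\perp$. The null means are $\mu e$ with $\mu\in\mathbb R$.

Take a smooth $n\ge0$ that is positive exactly on $(1,2)$. Take a smooth $h\ge0$ that is positive exactly on an interval with closure in $(-\pi/2,\pi/2)$. Define $N(te)=n(t)h(\theta)$ for $t>0$, and $N=0$ elsewhere in the plane. For large $R$, put
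$$m(P)=N(P/R)^2,\qquad p_\theta(T)=\int\phi(T-\mu)\,m(\mu e)\,d\mu,\qquad\ell(S)=e^{(z^2-S^2)/2},$$
$$D(\theta,T)=\int_{|S|\le z}(m-p_\theta\ell)_+\,dS+\int_{|S|>z}(p_\theta\ell-m)_+\,dS .$$

**Lemma B.1.** *Let $I=\int n(t)^2t^{-2}dt$. As $R\to\infty$,*
$$R\iint D(\theta,T)\sec^2\theta\,dT\,d\theta\longrightarrow4zI\int h'(\theta)^2\sec^2\theta\,d\theta .$$

*Proof.* Put $T=Rt$ and $N_0=N(te)$. For large $R$, $D$ vanishes when $\theta$ is outside a fixed compact subinterval of $(-\pi/2,\pi/2)$. The contribution of $t\notin[0,3]$ is exponentially small. Since $N$ is smooth with compact support, we have uniformly
$$p_\theta(T)=N_0^2+O(R^{-2}),\qquad\sqrt{m(P)}=N_0+O(|S|/R).\tag{12}$$

**Uniform bound.** Fix a large constant $B$. If $N_0\le B/R$, then (12) gives $D=O(R^{-2})$ directly. Otherwise put $\varepsilon=1/(RN_0)<1/B$. Then
$$p_\theta/N_0^2=1+O(\varepsilon^2),\qquad m/N_0^2=(1+O(\varepsilon|S|))^2.$$
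So the integrands in $D$ vanish unless $\big||S|-z\big|=O(\varepsilon)$ or $|S|\ge c/\varepsilon$, for a constant $c>0$. In the first region they are $O(N_0^2\varepsilon)$. In the second they are at most $p_\theta\ell$. Each region contributes $O(N_0^2\varepsilon^2)=O(R^{-2})$.

**Pointwise limit.** If $te$ is outside the support of $N$, then $R^2D\to0$. If $N_0>0$, put $N_1=n(t)h'(\theta)/t$. The distant region is now exponentially small. Within $O(1/R)$ of $S=\pm z$,
$$m-p_\theta\ell=\pm\frac{2zN_0N_1}R+zN_0^2(|S|-z)+O(R^{-2}).$$
Each of these two neighborhoods contributes the area of a triangle, namely $2zN_1^2/R^2+o(R^{-2})$. Thus $R^2D\to4zN_1^2$. The boundary of the support is a null set, so dominated convergence finishes the proof. $\square$

*Proof of Theorem 3.1(ii).* We may assume $K>0$. Average the coverage inequality at $\beta$ over the null means, with weight $m(\mu e)$. Since $C^0$ is exact,
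$$\int(\mathbf 1\{\beta\in C^0\}-\mathbf 1\{\beta\in C\})\,p_\theta\ell\,dP\le0.$$
Therefore
$$\int(\mathbf 1\{\beta\in C^0\}-\mathbf 1\{\beta\in C\})\,m\,dP\le\int D(\theta,T)\,dT .$$
For large $R$, the assumed length bound holds on the support of $m$, and both lengths are bounded there. Integrating over $\beta$ gives
$$K\int\frac{|C^0|}F\,m\,dP\le\iint D\sec^2\theta\,dT\,d\theta .$$
By (1) and polar coordinates, $R$ times the left side tends to $2zKI\int h^2\sec^4\theta\,d\theta$. Lemma B.1 now yields
$$K\le\frac{2\int h'^2\sec^2\theta\,d\theta}{\int h^2\sec^4\theta\,d\theta}.$$
By mollification, this bound also holds for $h=(\cos^2\theta-\varepsilon)_+$. As $\varepsilon\downarrow0$, the integral in the numerator tends to $\int4\sin^2\theta\,d\theta=2\pi$, and the denominator tends to $\pi$. Hence $K\le4$. $\square$

### B.3 Proof of Theorem 3.2

**(i) Saving.** By (4), assume that $X>z$ and that $\|C^\lambda\|$ is attained at the upper endpoint $\beta>0$. At this endpoint, $X=\xi+\rho(z-u(v))$ with $\xi>0$.

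If $\xi\le\xi_0$, then $v=\rho\xi$, and (5) gives $u(v)\ge v-zv^2$. Hence
$$X-z\le(1-\rho)\big((1+\rho)\xi-z\big)+z\xi^2\le z\xi^2 .$$
In all cases, therefore, $\xi\ge\min\{\xi_0,\sqrt{(X-z)/z}\}$. The Cauchy–Schwarz inequality gives $\xi\le r/\sigma_\beta$, so $\beta\le r/\xi$. This proves the bound. The moment statement follows because $x^{-p/2}$ is integrable at $0$ for $p<2$.

**(ii) Optimality.** Let $\mathbb Q_\beta$ be the law with mean $(1/\beta,1)$, whose ratio is $\beta$. As $\beta\to\infty$,
$$\mathbb Q_\beta(|X|\le z)=1-\alpha-(z\phi(z)+o(1))\beta^{-2}.$$
By validity, the event $E_\beta=\{\beta\in C,\ |X|>z\}$ satisfies $\mathbb Q_\beta(E_\beta)\ge c\beta^{-2}$ for large $\beta$.

Fix any law $\mathbb P$ in the model. Every moment of $d\mathbb Q_\beta/d\mathbb P$ is bounded over $\beta\ge1$. So Hölder's inequality gives $\mathbb P(E_\beta)\ge c_q\beta^{-2q}$ for each $q>1$. The expectation in the theorem is at least $\beta^p\,\mathbb P(E_\beta)$. Choose $1<q<p/2$ and let $\beta\to\infty$. $\square$

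## C Keeping the unbounded sets

### C.1 Proof of Theorem 3.3(i)

Fix a small $x_0>0$. All implied constants depend only on $z$. Let
$$\Lambda=\{z<|X|<z+x_0,\ |Y|>2z\}.$$
At a point of $\Lambda$ with $X,Y>0$, write $X=z+x$, $t=\sqrt{x/x_0}$ and $C^0=[L,U]$. The endpoint equations give
$$U\ge Y/x,\qquad0<L\le Y/(2z).\tag{13}$$
Define
$$C=\Big[L-\frac{1-t}2U,\;\frac{1+t}2U-1\Big].$$
For small $x_0$, this is an interval of length $|C^0|-1$ with a positive upper endpoint. Extend $C$ to $\Lambda$ by (4), and set $C=C^0$ elsewhere.

We show that coverage does not decrease conditionally on $\xi$. Call a sample *lost* if $\beta\in C^0\setminus C$, and *gained* if $\beta\in C\setminus C^0$. No sample is lost at $\beta=0$. By (4), it suffices to take $\beta>0$ and $\xi>0$. Given $\xi$, we have $X\sim\mathcal N(\xi,\rho^2)$, and the sample lies on the line
$$Y/\beta=\xi+(\xi-X)/\beta^2.\tag{14}$$

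Suppose that this line contains a lost sample, since otherwise there is nothing to prove. At that sample $XY>0$, and $\xi>0$ forces $X,Y>0$. By (13), $\beta>Y/(2x)-1\ge Y/(4x)\ge1$. The definition of $\xi$ then gives $\xi=O(x_0)$ and $\xi\ge z/\beta$. Thus $\rho=1+O(\xi^2)$, and $Y/\beta=\xi+O(\xi^2)$ on the part of the line where $|X|\le z+x_0$. For a suitable constant $c$, on that part,
$$\min\Big\{\frac Y{\beta+1},\ \Big(\frac\beta Y+\frac1{2z}\Big)^{-1}\Big\}\ge\xi':=\xi-c\xi^2\ge\frac\xi2 .\tag{15}$$

**Lost samples.** At a lost sample, $X=z+x$ and $S\ge-z$, so $x\le\xi$. By (13) and (15), also $2x/(1+t)>\xi'$.

**Gained samples.** Consider the point of (14) with $X=-z-x$, where $0<x<x_0$. It lies in $\Lambda$, because $Y$ decreases with $X$ along the line. Its Fieller interval contains only negative values. Its new interval has a negative lower endpoint and an upper endpoint of at least $Y(1-t)/(2x)-Y/(2z)$. By (15), the sample is gained whenever $2x/(1-t)\le\xi'$.

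**Comparison.** Put $\zeta=\xi'/x_0$. Let $t_+$ and $-t_-$ be the positive and negative roots of $2t^2-\zeta t-\zeta=0$. Then $t_-<1$ and $t_+^2+t_-^2=\zeta+\zeta^2/4$.

The lost values of $x$ lie in $(x_0t_+^2,\xi]$. The gained values include $(0,x_0t_-^2]$, which is contained in $(0,\xi]$. The second interval is longer than the first by
$$x_0(t_+^2+t_-^2)-\xi=\frac{\xi'^2}{4x_0}-c\xi^2 .$$
On both corresponding ranges of $X$, the conditional density is $\phi(z)(1+O(\xi))$. The net change in conditional coverage is therefore at least
$$\phi(z)\,\xi^2\Big(\frac1{16x_0}-O(1)\Big),$$
which is positive when $x_0$ is small enough. $\square$

### C.2 Proof of Theorem 3.3(ii)

Let $\Delta=\mathbf 1\{\beta\in C\}-\mathbf 1\{\beta\in C^0\}$, and use the coordinates of Appendix B.2. Averaging the null laws over $\mu\sim\mathcal N(0,1)$ gives a density proportional to $e^{-r^2/4}e^{-S^2/4}$. Validity implies that $\Delta$ has a nonnegative integral against it. Also, $\Delta\le0$ when $|S|\le z$ and $\Delta\ge0$ otherwise. Hence, for each $\beta$,
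$$e^{-z^2/4}\int\Delta\,e^{-r^2/4}dP\ge\int|\Delta|\,\big|e^{-z^2/4}-e^{-S^2/4}\big|\,e^{-r^2/4}dP .\tag{16}$$

If $\beta\in C^0$ and $|X|>z$, then $|\beta|(|X|-z)\le|Y|+z$. The integral of $e^{-r^2/4}$ over these samples is $O((1+|\beta|)^{-1})$. So the negative part of $\Delta$ is integrable against $w(\beta)e^{-r^2/4}\,d\beta\,dP$. By hypothesis, the integral of the positive part is no larger.

Multiply (16) by $w(\beta)$ and integrate. Fubini's theorem makes the left side nonpositive. Therefore $\Delta=0$ almost everywhere. $\square$

## D Estimated scale and several instruments

Write $\beta=\tan\theta$ and regard angles modulo a half-turn. A closed arc of angles gives a bounded interval exactly when $\cos\theta$ does not vanish on it.

### D.1 Notation and setup

In both models, the sample determines an angle $\psi$ and a rotation-invariant statistic $\omega$. Let $d=\psi-\theta$, represented in $(-\pi/2,\pi/2]$. We introduce a statistic $W$ that is odd in $d$ and a statistic $\eta$ that is even in $d$. Under the null, $W$ is independent of $\eta$ and has a normal or Student distribution function $\Gamma$. For $\eta$ in an open set $O$, the standard test accepts when $|W|\le c(\eta)$, where $c$ is smooth and positive.

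**Student model.** Let $\psi$ be the angle of $(X,Y)$ and let $\omega=r/s$. Put $T=X\cos\theta+Y\sin\theta$ and
$$W=\operatorname{sign}(T)\frac Ss=\omega\sin d,\qquad\eta=\frac{T^2}{S^2+\nu s^2}=\frac{\omega^2\cos^2d}{\nu+\omega^2\sin^2d}.$$
Under the null, $S/s$ is symmetric and independent of $(T,S^2+\nu s^2)$. So $W\sim t_\nu$ is independent of $\eta$. Here $O=(0,\infty)$ and $c$ is constant.

**Several instruments.** Now $S=Y\cos\theta-X\sin\theta$ and $T=X\cos\theta+Y\sin\theta$ are vectors. Let $\omega=(\omega_1,\omega_2)$ be the eigenvalues of the Gram matrix of $(X,Y)$, and let $\psi$ be the angle of its leading eigenvector. We have $\omega_1>\omega_2>0$ outside a null set, on which we keep the CLR set. Put $\eta=(q,Q)$, where
$$q=\|T\|^2=\omega_1\cos^2d+\omega_2\sin^2d,$$
$$W=\frac{S^\top T}{\sqrt q}=\frac{(\omega_1-\omega_2)\sin d\cos d}{\sqrt q},\qquad Q=\|S\|^2-W^2=\frac{\omega_1\omega_2}q .$$
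Under the null, $W\sim\mathcal N(0,1)$, $Q\sim\chi^2_{k-1}$ and $q$ are independent.

The CLR test accepts when $\omega_1-q\le\kappa(q)$, where $\kappa(q)>0$ is the conditional $1-\alpha$ quantile. The following description of it is standard (see Mikusheva, 2010). With $M(q)=q+\kappa(q)$, a Schur complement shows that acceptance is equivalent to
$$W^2/\kappa+Q/M\le1 .$$
The null probability of this ellipsoid is smooth in $(\kappa,M)$, with positive partial derivatives. By the implicit function theorem, $M$ is smooth and $M'>0$. Take $O=\{q>0,\ 0<Q<M(q)\}$ and $c^2=\kappa(1-Q/M)$. The characteristic polynomial of the Gram matrix gives
$$c^2-W^2=(M-\omega_1)(M-\omega_2)/M.\tag{17}$$

**Lemma D.1.** *In both models, the standard set is an arc $\{|d|\le\delta(\omega)\}$. Let $\mathcal U=\{(d,\omega):0<d<\pi/2,\ \eta\in O\}$.*

*(i) The map $(d,\omega)\mapsto(W,\eta)$ is a smooth homeomorphism from $\mathcal U$ onto $(0,\infty)\times O$.*

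*(ii) On $\mathcal U$, the function $H=\Gamma(c(\eta))-\Gamma(W)$ vanishes exactly at $d=\delta(\omega)$, and $\partial_dH<0$ there.*

*Proof.* In the Student model, $\omega\sin d=W$ and $\omega\cos d=\sqrt{\eta(\nu+W^2)}$. These formulas give all the claims.

In the second model, $(W,q,Q)$ specifies a positive-definite Gram matrix of $(S,T)$ with a positive off-diagonal entry. Its eigenvalues and leading direction depend continuously on it, which proves (i). Acceptance means $\omega_1\le M(q)$, and $q$ decreases with $|d|$, so the set is an arc. Part (ii) follows from (17), since $M>q\ge\omega_2$, $M'>0$ and $\partial_dq<0$ on $\mathcal U$. $\square$

### D.2 Proof of Theorem 3.4

**Construction and coverage.** Choose a nonzero smooth function $\chi:O\to[0,1]$ with compact support, and put
$$j=\varepsilon\chi(\eta)\sin\theta\cos\theta .$$
For $\eta\in O$, accept when
$$\Gamma(-c)+j\le\Gamma(W)\le\Gamma(c)+j,$$
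and keep the standard decision otherwise. Take $\varepsilon>0$ smaller than both $\Gamma(-c)$ and $\Gamma(c)-1/2$ on the support of $\chi$. The new test moves conditional probability $|j|$ from one tail to the other, so it is exact.

**Shape.** For $(|d|,\omega)\in\mathcal U$, acceptance is equivalent to $H(|d|,\omega)+\operatorname{sign}(d)\,j\ge0$. The decision can change only if $(|d|,\omega)$ lies in
$$\mathcal K_\varepsilon=\{\eta\in\operatorname{supp}\chi,\ |H|\le\varepsilon\}.$$
By Lemma D.1(i), these sets are compact. As $\varepsilon\downarrow0$, they decrease to a compact part $\mathcal K_0$ of the graph of $\delta$.

By Lemma D.1(ii), $\mathcal K_0$ has a compact neighborhood $\{\omega\in\Omega,\ |d-\delta(\omega)|\le d_0\}\subset\mathcal U$ on which $\partial_dH<0$. For small $\varepsilon$, its interior contains $\mathcal K_\varepsilon$, and $H\pm j$ are strictly decreasing in $|d|$ on it, uniformly in $\psi$. Thus the set is unchanged for $\omega\notin\Omega$. For $\omega\in\Omega$, it is an arc whose endpoints are within $O(\varepsilon)$ of $\theta_\pm=\psi\pm\delta(\omega)$.

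Let $b(\omega)\ge0$ be the value of $\chi(\eta)/|\partial_dH|$ at $d=\delta(\omega)$. The mean value theorem gives the new endpoints:
$$\theta_\pm'=\theta_\pm-\varepsilon b\sin\theta_\pm\cos\theta_\pm\,(1+O(\varepsilon)).\tag{18}$$
The remainder is uniform in $\psi$ and $\omega\in\Omega$. Each displacement is $O(\varepsilon|\cos\theta_\pm|)$, so no endpoint reaches, leaves or crosses a zero of the cosine. The two procedures are therefore bounded on the same samples.

**Length.** Let $[L,U]$ be the standard interval at such a sample, with $\omega\in\Omega$. By (18),
$$\tan\theta_\pm'=\tan\theta_\pm\,\big(1-\varepsilon b+O(\varepsilon^2b)\big).$$
On $\Omega$, $\sin2\delta$ is bounded away from zero. Since $U-L=\sigma_L\sigma_U\sin2\delta$, we have $|L|+|U|=O(U-L)$. The new length is thus
$$(U-L)\big(1-\varepsilon b+O(\varepsilon^2b)\big)\le(U-L)(1-\varepsilon b/2)$$
for small $\varepsilon$. It is never larger than $U-L$, and it is strictly smaller when $b(\omega)>0$. The bounded samples with $b(\omega)>0$ contain a nonempty open set, which has positive probability under every parameter. $\square$
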